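# THE PRICE OF INDEPENDENT COUNTY AUDITS

Claude

*Autonomous unpublished manuscript*

Elections are counted by counties, but many contests cross county lines. An audit is *independent* if each county, given instructions in advance, decides from its own hand counts when to stop and whether to pass, and the outcome is confirmed when every county passes. The independent audit of Stark (2008) can multiply the workload by the number of counties. This paper shows that the loss is avoidable. Suppose the outcome is wrong exactly when the counties' errors sum to a threshold or more. Fix a risk limit $\alpha\le1/2$ and any anticipated state of the ballots with a correct outcome. Then the best independent audit has expected cost, at that state, at most $125\log(1/\alpha)$ times that of the best centralized, adaptive audit. Both audits may be tuned to the anticipated state, and both must limit the risk in every state. The bound holds for any number of counties, and its order in $\alpha$ is sharp. The main tool is a simple audit whose chance of passing a county is exactly an exponential function of the county's excess error, however that error is spread over precincts. For ballot-level audits of close contests, with variability bounded away from zero and most ballots in large counties, this audit asymptotically matches the best centralized workload, including the constant.

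**1. Introduction.** A post-election audit has *risk limit* $\alpha$ if the chance that it confirms a wrong outcome is at most $\alpha$. In a statewide contest the margin belongs to the state, while the ballots and the staff belong to the counties. If the decision to stop depends on pooled data, no county knows that it has finished until the others report, and an error found in one county can send all of them back to work.

Stark (2008), Section 4.2, described this dilemma and gave a method for each side of it. One method pools the county samples. It is economical, but it ties the counties' schedules together. The other has each of the $C$ counties test its share of the margin at level $\alpha$. That frees the schedules, but the total sample can be about $C$ times as large.

Later work has greatly improved the first method. Higgins, Rivest and Stark (2011) sharpened the stratified $P$-value. Ottoboni et al. (2018), Spertus and Stark (2022) and Spertus, Sridhar and Stark (2024) combine evidence across strata and maximize the $P$-value over allocations of the error. All of these decide when to stop using data from every stratum. Lindeman et al. (2018) fixed an error quota for each stratum in advance, an idea also used below. We know of no earlier bound on the cost of independence that is free of $C$ and allows errors to be present.

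This paper proves three results.

1. There is an independent audit, using only running sums, whose chance of confirming can be written down exactly for every pattern of errors. It needs only an upper bound on the error in each precinct. When each county's error is below its allowance, its expected workload has an explicit bound with no overhead per county (Theorem 1).
2. Suppose the outcome is determined by a sum of county errors, and $\alpha\le 1/2$. At any one anticipated state, independence costs a factor of at most $125\log(1/\alpha)$. In some contests it costs a factor of nearly $\log(1/\alpha)$ (Theorem 2). Polling, comparison and hybrid audits are all covered, with arbitrary costs.
3. For ballot-level audits of close contests, with variability bounded away from zero and most ballots in large counties, the factor tends to 1 at fixed $\alpha$ (Theorem 3).

The obstacle is that each of many counties should supply only a sliver of the evidence, yet every one of them must pass when all is well. A county therefore needs a test that never fails at the anticipated state and whose cost shrinks in proportion to the evidence asked of it. We build one by cancelling errors against each other before testing.

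Several ingredients are borrowed. The cancellation identity is a form of the ballot theorem and cycle lemma [Dvoretzky and Motzkin (1947), Spitzer (1956)], and the workload bound adapts an inequality of Kingman (1962). When there are no errors and no allowances, the audit reduces to the negative-exponential design of Aslam, Popa and Rivest (2008). Producing an event whose probability is a given function of an unknown mean is the Bernoulli factory problem [Keane and O'Brien (1994), Łatuszyński et al. (2011)]. Theorem 2 uses an inequality of Jayram (2009) and the knapsack-cover idea of Carr et al. (2000). Its special case in which every individual precinct's result is anticipated is essentially the reduction of adaptive to independent queries in Aaronson (2008).

Decentralized sequential testing usually lets sensors send messages to a center that decides when to stop [e.g., Fellouris and Moustakides (2011)]. For some other testing problems, requiring every site to pass on its own is known to be costly [Meir, Minzer and Oshman (2019)]. Local stopping for estimation is the subject of a recent preprint, arXiv:2612.08471.

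**2. Assumptions and notation.** A "precinct" is any batch of ballots that can be counted by hand, possibly a single ballot. Table 1 lists the notation. Logarithms are natural, and $z_+=\max(z,0)$.

TABLE 1. *Notation*

| Symbol | Meaning |
|---|---|
| $C$ | number of counties |
| $N_c$, $N$ | number of precincts in county $c$, and in all |
| $e_p$ | overstatement of the margin in precinct $p$, possibly negative |
| $u_p$ | known upper bound on $e_p$ |
| $E_c$, $E$ | sum of $e_p$ over county $c$, and over all counties |
| $\sigma_c^2$ | variance of the $e_p$ in county $c$, with divisor $N_c$ |
| $M$ | threshold for a wrong outcome, ordinarily the reported margin |
| $h$ | $\log(1/\alpha)$, where $0<\alpha<1$ |

Hand counts are taken to be correct. Section 3 assumes that the outcome is wrong *only if* $E\ge M$. That covers contests with many candidates, if $e_p$ is the potential margin overstatement of Stark (2008). Section 4 assumes that the outcome is wrong *if and only if* $E\ge M$, as in a two-candidate contest.

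An *audit* counts precincts sequentially. It ends either by confirming the outcome or with a full count, after which it confirms exactly when the outcome is right. In an *independent audit*, each county follows instructions fixed in advance, uses only its own hand counts and its own random numbers, and ends by passing or failing. If all counties pass, the outcome is confirmed. Otherwise there is a full count.

**3. Testing the outcome county by county.**

3.1. *Cancelling errors around a circle.* Place real numbers $y_1,\dots,y_k$ on a circle, with indices taken modulo $k$. Define
$$m_{i,t}=\min_{1\le s\le t}\,(y_i+\dots+y_{i+s-1}).$$
Think of $(m_{i,k})_+$ as the part of $y_i$ that later entries never cancel.

EXAMPLE 1. Take $(3,-1,-4,5,-1)$, which sums to 2. Starting at 5, the running sums are $5,4,7,6,2$, so 2 is left uncancelled. From every other starting point the running sum becomes negative, so nothing is left.

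CLAIM 1. *For any real numbers in any order,* $\sum_{i}(m_{i,k})_+=\big(\sum_i y_i\big)_+$.

The order does not affect the uncancelled total, but a random order makes cancellation quick.

CLAIM 2. *Let $Y_1,\dots,Y_k$ be a uniformly random ordering of a fixed list, or be i.i.d. with finite variance. Let $m_t=\min_{1\le s\le t}(Y_1+\dots+Y_s)$. Then:*

(a) $\mathbb E(m_k)_+\ge\mathbb EY_1$.

(b) *If $Y_1$ has mean $-\delta<0$ and variance $\sigma^2$, then* $\sum_{t=1}^k\mathbb E(m_t)_+\le\sigma^2/(2\delta)$.

Both claims are proved in Appendix A.1.

3.2. *The cancellation audit.* The state announces a rate $\lambda>0$ and an *allowance* $A_c$ for each county. Put $A=\sum_cA_c$ and $a_c=A_c/N_c$. County $c$ then proceeds as follows.

1. Arrange the precincts on a circle in uniformly random order.
2. Give each precinct an independent tolerance $\xi_p$, exponentially distributed with mean $1/\lambda$. Select $p$ if $\xi_p<u_p-a_c$.
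3. For each selected $p$, count $p$ and then its successors on the circle, keeping a running sum of the values $e_q-a_c$. End this run as soon as the sum is at most $\xi_p$.
4. Fail if some run stays above its tolerance through all $N_c$ precincts. Otherwise pass.

THEOREM 1. *For every vector of errors with $e_p\le u_p$,*
$$\mathbb P\{\text{county }c\text{ passes}\}=\exp\{-\lambda(E_c-A_c)_+\}.\tag{1}$$
*Hence the audit has risk limit $\alpha$ if $\lambda(M-A)\ge h$. If $E_c<A_c$, the expected number of precincts that county $c$ counts in steps 1–4 is at most*
$$\lambda\sum_{p\text{ in }c}(u_p-a_c)_+\;+\;\frac{\lambda N_c^2\sigma_c^2}{2(A_c-E_c)}.\tag{2}$$

Theorem 1 is proved in Appendix A.2.

Equation (1) involves only the county total, so there is no least favorable allocation of error to search for. If $\lambda(M-A)=h$, the risk is exactly $\alpha$ whenever $E=M$ and every county has reached its allowance. The first term of (2) pays for the initial sample, and the second pays for escalation.

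3.3. *Choosing the allowances.* Take planning values $\bar E_c$ and $s_c$ for $E_c$ and $\sigma_c$, and define
$$D=M-\sum_c\bar E_c,\qquad S=\sum_cN_cs_c,\qquad R=\sum_c\sum_{p\text{ in }c}(u_p-\bar E_c/N_c)_+ .$$
Assume $D>0$. Set $\lambda=2h/D$ and $A_c=\bar E_c+DN_cs_c/(2S)$, with $A_c=\bar E_c$ if $s_c=0$.

CLAIM 3. *This audit has risk limit $\alpha$, whether or not the planning values are accurate. If $E_c\le\bar E_c$ and $\sigma_c\le s_c$ for every $c$, then all counties pass, and the expected total number of precincts counted is at most*
$$2h\left(\frac RD+\frac{S^2}{D^2}\right).\tag{3}$$

This is also proved in Appendix A.2. The number of counties does not appear in (3), and a small county will often count nothing.

**4. The price of independence.**

4.1. *The benchmark.* Let each county be divided into strata. A *state* $x_c$ of county $c$ gives, for each of its strata, the unordered list of results that a hand count would find. The possible states form a finite set $\mathcal X_c$, and $E_c$ is any real function on $\mathcal X_c$. Every combination $x=(x_1,\dots,x_C)$ is possible. The state $x$ is *wrong* if $\sum_cE_c(x_c)\ge M$, and *right* otherwise.

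At each step an audit chooses a stratum and draws one of its uncounted precincts uniformly at random. It learns the result and pays a nonnegative cost that may depend on the stratum. Strata may be single precincts, so targeted and unequal-probability selection are included.

Fix a right state $x^0$, the *anticipated state*. For example, $x^0$ might say that the reported totals are correct in counties that poll ballots, and that errors occur at specified rates elsewhere. Let $n_{\rm cen}(\alpha)$ be the infimum of the expected cost at $x^0$ over all audits with risk limit $\alpha$. Let $n_{\rm ind}(\alpha)$ be the infimum over independent audits with that risk limit. A centralized audit may use everything seen so far, in all counties, to choose each draw and to decide when to stop.

4.2. *Arbitrary counties and costs.*

THEOREM 2. *In the model of Section 4.1, for every anticipated state and every $\alpha\in(0,1)$,*
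$$n_{\rm ind}(\alpha)\le125\log(1/\alpha)\,n_{\rm cen}(1/2).\tag{4}$$
*For each $\alpha\le1/2$, the supremum of $n_{\rm ind}(\alpha)/n_{\rm cen}(\alpha)$, over contests and anticipated states with $n_{\rm cen}(\alpha)>0$, lies between $\log(1/\alpha)$ and $125\log(1/\alpha)$.*

Theorem 2 is proved in Appendices A.3 and A.4. In outline, each county privately rehearses the whole centralized audit, using its own ballots and simulating the other counties from $x^0$. One rehearsal says little about that county. But the amounts of information add up across counties to at least a constant, and cancellation turns each amount into a proportional chance of failing, at the expected cost of two rehearsals.

4.3. *Close contests.* Now let each county be one stratum and let each draw cost 1. Let each $e_p$ be an arbitrary element of a fixed finite set $\mathcal V$, and let a draw reveal $e_p$. For ballot-level comparison, for instance, errors lie in $\{-2,\dots,2\}$. Define $D$ and $S$ as in Section 3.3, with $\bar E_c$ and $s_c$ equal to the values of $E_c$ and $\sigma_c$ at $x^0$.

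THEOREM 3. *Fix $\alpha$ and $\mathcal V$. Consider a sequence of such contests and anticipated states in which:*

(i) $D/N\to0$;

(ii) *$S/N$ is bounded away from zero;*

(iii) *for each fixed $L$, the fraction of precincts lying in counties with $N_c<L(N/D)^2$ tends to zero.*

*Then*
$$n_{\rm cen}(\alpha)\sim n_{\rm ind}(\alpha)\sim 2\log(1/\alpha)\,S^2/D^2,$$
*and the audit of Section 3.3 attains this workload asymptotically.*

Theorem 3 is proved in Appendix A.5. The number of counties may grow arbitrarily fast, even faster than the total sample size.

**5. Examples.**

5.1. *The 2006 U.S. Senate race in Minnesota.* The figures are from Stark (2008), Section 5.2. There were 87 counties and 4,123 precincts, and $M=443{,}196$. Use that paper's potential margin overstatements and its bounds $u=e^+(b)$. Then $\sum_pu_p$ is at most the number of ballots plus the winner's vote, which is 3,496,667.

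Take $\alpha=0.01$ and allow 5 votes per precinct, so that $\lambda=\log(100)/422{,}581$. The expected initial sample, in all counties together, is less than 39 precincts. If no selected precinct has $e_p>5$, there is no escalation. The largest value found in the actual audit was 2. If errors in each county averaged at most 1 vote per precinct, with standard deviation at most 20, then by (2) escalation would add fewer than 3 precincts on average.

The actual audit counted 202 precincts, and the county-by-county test of Stark (2008) gave $P$-values above 27%. Part of the difference comes from selecting large precincts more often.

5.2. *Ballot polling.* In a two-candidate contest, set $e_p=1$ for a ballot for the reported loser, $-1$ for a ballot for the reported winner, and $0$ otherwise. The outcome is wrong when $E\ge0$, so the threshold is $M=0$. Plan for the reported county totals, so that $D$ is the reported margin, and put $\mu=D/N$. Then $S\le N$ and $R=N+D$.

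If the reported totals are right, (3) bounds the expected workload by $2h(\mu^{-2}+\mu^{-1}+1)$, for counties of any number and size. The leading term is the familiar approximate workload of a single statewide BRAVO audit [Lindeman, Stark and Yates (2012)].

**6. Discussion.**

6.1. *Planning cannot be avoided.* Suppose every county is certain to pass at both $x$ and $x'$. Then every county is certain to pass at any state assembled from pieces of the two. The risk limit therefore forces $\sum_c\max\{E_c(x_c),E_c(x_c')\}<M$. So no independent audit can be certain to pass at all right states if errors in one county can offset errors in another. This is why the comparisons in Section 4 are made at an anticipated state.

In practice, a county's failure need not force a full count. The state can run the independent audit at risk limit $\alpha_1$ and, if a county fails, run a fresh centralized audit at risk limit $\alpha_2$. The overall risk is at most $\alpha_1+\alpha_2$.

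6.2. *Other sampling designs.* Claim 1 makes any design for *detecting* error into an audit that *tolerates* error. Suppose a design, independent of the circles, has chance at least $1-\alpha$ of meeting each set of precincts whose values $(u_p-a_c)_+$ sum to at least $M-A>0$. Start a run at each sampled precinct, with tolerance zero. If $E\ge M$, Claim 1 shows that the precincts with uncancelled error form such a set, so the risk is at most $\alpha$. This gives one way to let errors of opposite sign cancel, a difficulty raised by Stark (2008), Section 6.3.

6.3. *Limitations.* The constant 125 is too large to matter in practice, and the construction behind it is not claimed to be computationally efficient. The practical proposal is the audit of Section 3. Theorems 2 and 3 concern a single additive margin. We do not know whether shared random numbers, announced before the audit, would remove the factor $\log(1/\alpha)$ from Theorem 2.

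**7. Conclusions.** For a contest decided by one additive margin, counties can audit on their own schedules without a penalty that grows with their number. At the anticipated state, and for $\alpha\le1/2$, the worst-case price of independence is of order $\log(1/\alpha)$. Under the conditions of Theorem 3 the price vanishes in the limit. The cancellation audit requires the state to announce only one rate and a list of allowances.

## APPENDIX

**A.1. Proofs of Claims 1 and 2.** Let $T=\sum_iy_i$. If $T\le0$, then $m_{i,k}\le T\le0$ for every $i$, and Claim 1 holds. If $T>0$, going around the circle again only increases a running sum. So $m_{i,k}$ is the infimum of the running sums of all positive lengths, which gives
$$m_{i,k}=y_i+\min(0,m_{i+1,k}).$$
Summing over $i$ and using $z-\min(0,z)=z_+$ proves Claim 1.

In Claim 2, all cyclic shifts of $(Y_1,\dots,Y_k)$ have the same distribution. Let $Z_t=Y_1+\dots+Y_t$ and $Z_0=0$. Claim 1 gives $\mathbb E(m_k)_+=\mathbb E(Z_k)_+/k\ge\mathbb EY_1$, which is (a).

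For (b), let $Z_t^*=\max_{0\le s\le t}Z_s$. Then
$$Z_t^*-Z_{t-1}^*=\Big(\min_{0\le s<t}(Z_t-Z_s)\Big)_+ .$$
Reversing the first $t$ terms shows that this has the distribution of $(m_t)_+$. Hence $\sum_{t\le k}\mathbb E(m_t)_+=\mathbb EZ_k^*$. For i.i.d. terms, Kingman's (1962) inequality states that $\mathbb E\sup_{t\ge0}Z_t\le\sigma^2/(2\delta)$, and (b) follows.

For a random ordering, extend the $Y_j$ periodically and put
$$W_j=\sup_{t\ge0}\,(Y_j+Y_{j-1}+\dots+Y_{j-t+1}),$$
where the empty sum is zero. The total is negative, so the supremum is attained with $t\le k-1$. Each $W_j$ has the distribution of $Z_k^*$, and $W_j=(W_{j-1}+Y_j)_+$.

Let $I_j=W_j-W_{j-1}-Y_j$, the negative part of $W_{j-1}+Y_j$. Then $\mathbb EI_j=\delta$ and $W_j^2+I_j^2=(W_{j-1}+Y_j)^2$. Taking expectations,
$$\delta^2\le\mathbb EI_j^2=2\,\mathbb E(W_{j-1}Y_j)+\sigma^2+\delta^2.\tag{5}$$

The variable $W_{j-1}$ is a nondecreasing function of the $k-1$ entries other than $Y_j$. Swapping $Y_j$ with a larger entry therefore cannot increase it. So $\mathbb E(W_{j-1}\mid Y_j)$ is a nonincreasing function of $Y_j$, and its covariance with $Y_j$ is at most zero. Thus $\mathbb E(W_{j-1}Y_j)\le-\delta\,\mathbb EZ_k^*$. Substituting in (5) proves (b). ∎

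**A.2. Proofs of Theorem 1 and Claim 3.** Condition on the circle, number the precincts in circular order, and put $y_p=e_p-a_c$. If $\xi_p<m_{p,N_c}$, then $p$ is selected, because $m_{p,N_c}\le y_p\le u_p-a_c$. So the county passes exactly when $\xi_p\ge m_{p,N_c}$ for every $p$. By Claim 1, this has probability
$$\prod_p\exp\{-\lambda(m_{p,N_c})_+\}=\exp\{-\lambda(E_c-A_c)_+\}.$$
The counties are independent. If $E\ge M$, then $\sum_c(E_c-A_c)_+\ge M-A$, so all of them pass with probability at most $e^{-\lambda(M-A)}$.

Precinct $p$ is selected with probability at most $\lambda(u_p-a_c)_+$. A run from $p$ goes beyond $t$ precincts only if $\xi_p<m_{p,t}$. Given the circle, that has probability at most $\lambda(m_{p,t})_+$. Sum over the $N_c$ positions and over $t$, and apply Claim 2(b) with $\delta=(A_c-E_c)/N_c$. This gives (2).

In Claim 3, $M-A\ge D/2$, so the risk limit holds. Under the stated conditions $E_c\le A_c$, so every county passes. The first terms of (2) sum to at most $\lambda R$. If $s_c>0$, the second term is at most $\lambda N_cs_cS/D$. If $s_c=0$, every $y_p$ is at most zero and there is no escalation. Summing gives (3). ∎

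**A.3. Proof of the upper bound in Theorem 2.** Fix a centralized audit with risk limit $1/2$ and expected cost $n$ at $x^0$. Let $n_c$ be the part of that expected cost incurred in county $c$. Let $\mathcal B$ be the set of wrong states, which we may assume is nonempty. Fix $\eta>0$.

A *check* for county $c$ is a local procedure that ends by passing or failing, and that always passes at $x_c^0$. Write $f_c(x_c)$ for its chance of failing at $x_c$. Call a family of checks, one per county, *cheap* if its total expected cost at $x^0$ is at most $2n+\eta$.

A county can repeat any local procedure independently by putting its strata in fresh random orders. Results for precincts already counted are reused, so the actual cost is at most the sum of the nominal costs.

Steps 1–3 show that for every distribution $P$ on $\mathcal B$, some cheap family satisfies
$$\mathbb E_{x\sim P}\sum_cf_c(x_c)\ge0.0162.\tag{6}$$

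*Step 1: replace $P$ by a product distribution.* Let $P_c$ be the marginals of $P$. Choose $t_c$ with
$$P_c\{E_c>t_c\}\le1/4\le P_c\{E_c\ge t_c\}.$$
Define a probability distribution $P_c'\le4P_c$ as follows. It equals $4P_c$ where $E_c>t_c$, it is a multiple of $P_c$ where $E_c=t_c$, and it vanishes elsewhere. Let $P'$ be the product of the $P_c'$. We show that $P'(\mathcal B)\ge4/5$.

Put $D'=M-\sum_ct_c$. If $D'\le0$, then $P'(\mathcal B)=1$. Otherwise let $G_c=\min\{1,(E_c-t_c)_+/D'\}$. On $\mathcal B$ we have $\sum_cG_c\ge1$, so
$$\sum_c\mathbb E_{P'}G_c=4\sum_c\mathbb E_PG_c\ge4.$$
Under $P'$, every $E_c\ge t_c$, so a right state has $\sum_cG_c<1$. Since $4^{-g}\le1-3g/4$ on $[0,1]$, Markov's inequality and independence give
$$P'\Big\{\sum_cG_c<1\Big\}\le4\prod_c\mathbb E_{P'}4^{-G_c}\le4e^{-3}<1/5.$$

*Step 2: the information in single counties adds up.* The *record* $\omega$ of the centralized audit lists the strata chosen, the results seen and the final decision. For a set $J$ of counties, let $\pi_J$ be the distribution of the record when $x_c\sim P_c'$ independently for $c\in J$, and $x_c=x_c^0$ for $c\notin J$. Put
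$$F(J)=1-\sum_\omega\sqrt{\pi_J(\omega)\pi_\varnothing(\omega)}=\tfrac12\big\|\sqrt{\pi_J}-\sqrt{\pi_\varnothing}\big\|^2 .$$

The audit always confirms at $x^0$. Under $P'$, it confirms with probability at most $\frac45\cdot\frac12+\frac15=\frac35$. By the Cauchy–Schwarz inequality, $F(\{1,\dots,C\})\ge1-\sqrt{3/5}$.

The next argument is due to Jayram (2009); we include it for completeness. The probability $\pi_J(\omega)$ is a product of one factor for the audit's own random choices and one factor for each county. The factor for county $c$ is the chance that successive draws from its strata give the results in $\omega$. It depends on $J$ only through whether $c\in J$. For disjoint $J$ and $J'$, it follows that $\pi_J\pi_{J'}=\pi_\varnothing\pi_{J\cup J'}$, and hence
$$\tfrac12\big\|\sqrt{\pi_J}-\sqrt{\pi_{J'}}\big\|^2=F(J\cup J').$$

Any vectors $v_0,\dots,v_r$ satisfy $\sum_{1\le i<j\le r}\|v_i-v_j\|^2\le r\sum_{i=1}^r\|v_i-v_0\|^2$. So for disjoint sets $J_1,\dots,J_r$,
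$$\sum_{i<j}F(J_i\cup J_j)\le r\sum_iF(J_i).$$
If $r$ is even, a uniformly random pairing of the sets contains each pair with probability $1/(r-1)$. The sets can therefore be merged in pairs so that the sum of $F$ grows by a factor of at most $r/(r-1)$.

Add empty counties until $C$ is a power of 2. Start with singletons and merge repeatedly. Since $\prod_{\ell\ge1}(1-2^{-\ell})>0.2887$, we obtain
$$\sum_cF(\{c\})\ge0.2887\,\big(1-\sqrt{3/5}\big)>0.065.\tag{7}$$

*Step 3: turn information into a chance of failing.* A *rehearsal* by county $c$ is a run of the centralized audit in which draws from county $c$ are real and all other draws are simulated from $x^0$. Its expected cost at $x_c^0$ is $n_c$. Give a rehearsal with record $\omega$ the score
$$Y=\frac{\pi_{\{c\}}(\omega)-\pi_\varnothing(\omega)}{\pi_{\{c\}}(\omega)+\pi_\varnothing(\omega)}\in[-1,1],$$
with $0/0=0$. Let $\Delta_c=\sum_\omega(\pi_{\{c\}}+\pi_\varnothing)Y^2$. Because $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$, we have $\Delta_c\ge2F(\{c\})$.

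The means of $Y$ under $\pi_{\{c\}}$ and $\pi_\varnothing$ have sum $0$ and difference $\Delta_c$. So they are $\Delta_c/2$ and $-\Delta_c/2$. Under $\pi_\varnothing$, the variance of $Y$ is at most $\Delta_c$.

If $\Delta_c=0$, the check passes at once. Otherwise it draws $\xi$ uniformly from $(0,1)$ and performs independent rehearsals, passing as soon as the sum of their scores is at most $\xi$. If that has not happened after $k$ rehearsals, it counts the whole county and passes exactly when $x_c=x_c^0$.

At any fixed state the scores are i.i.d. Since $m_t\le1$, the check is still undecided after $t$ rehearsals with probability $\mathbb E(m_t)_+$. At $x_c^0$, Claim 2(b) gives $\sum_{t\ge1}\mathbb E(m_t)_+\le1$. So the expected number of rehearsals is at most 2, and by Wald's identity their expected cost is at most $2n_c$. The chance $\mathbb E(m_k)_+$ of counting the whole county tends to zero as $k\to\infty$. For large $k$, the family is therefore cheap.

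By Claim 2(a), $f_c(x_c)\ge\mathbb E_{x_c}Y$ for $x_c\ne x_c^0$. The same inequality holds at $x_c^0$, where the mean is negative. Averaging over $P_c'$, and using $f_c\ge0$ and $P_c'\le4P_c$, gives
$$\mathbb E_{P_c}f_c\ge\tfrac14\mathbb E_{P_c'}f_c\ge\Delta_c/8\ge F(\{c\})/4 .$$
Together with (7), this proves (6).

*Step 4: one family for all wrong states.* Consider the vectors $\big(\sum_cf_c(x_c)\big)_{x\in\mathcal B}$ arising from cheap families. They form a convex set. Indeed, to mix two families, each county tosses its own coin, and both this vector and the total cost are sums over counties.

The set $\mathcal B$ is finite. By (6) and the minimax theorem, one cheap family satisfies $\sum_cf_c(x_c)\ge0.016$ for every $x\in\mathcal B$.

Let each county repeat its check a Poisson number of times, with mean $h/0.016$, and pass if every repetition passes. At a wrong state, all counties pass with probability
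$$\exp\Big\{-\frac h{0.016}\sum_cf_c(x_c)\Big\}\le\alpha .$$
At $x^0$ they all pass, at expected cost at most $62.5\,h(2n+\eta)$. Letting $\eta\to0$ and taking the infimum over centralized audits proves (4). For $\alpha\le1/2$ we have $n_{\rm cen}(1/2)\le n_{\rm cen}(\alpha)$, which gives the upper bound on the ratio. ∎

**A.4. Proof of the lower bound in Theorem 2.** Take $C$ counties of one precinct each, with unit costs and $E_c\in\{0,1\}$. Let $x^0$ have no errors. Put $j=\lfloor\alpha C\rfloor$ and $M=C-j$.

A centralized audit can count one random county, confirm if it has no error, and otherwise count everything. A wrong state has at most $j$ error-free counties, so this audit has risk limit $\alpha$. Every audit with that risk limit must count something with probability at least $1-\alpha$. Thus $0<n_{\rm cen}(\alpha)\le1$.

Consider an independent audit with expected cost $n\le h$ at $x^0$. Let $1-\theta_c$ be the chance that county $c$ passes without counting, which does not depend on the state. In every other case its precinct is eventually counted, so $\sum_c\theta_c\le n$. A failure leads to a full count, which costs $C$, so all counties pass at $x^0$ with probability at least $1-n/C$.

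Leave the $j$ counties with the largest $\theta_c$ error-free, and set $E_c=1$ in the rest. This state is wrong, and each altered county has $\theta_c\le n/(j+1)$. Using $1-\theta\ge e^{-\theta/(1-\theta)}$, for large $C$ the risk limit requires
$$\alpha\ge\Big(1-\frac nC\Big)\exp\Big\{-\frac n{1-n/(j+1)}\Big\}.$$
Therefore $n_{\rm ind}(\alpha)\ge h-o(1)$ as $C\to\infty$. ∎

**A.5. Proof of Theorem 3.** Put $\varepsilon=D/S$. Since $S=O(N)$, conditions (i) and (ii) show that $\varepsilon\to0$ and that $\varepsilon$ has the same order as $D/N$.

Take $u_p=\max\mathcal V$ for every $p$. Each new precinct counted by the cancellation audit is then uniform among the uncounted precincts of its county, so the audit belongs to the model of Section 4.1. Since $R=O(N)$, (3) bounds its workload by $(2+o(1))h/\varepsilon^2$.

It remains to prove the matching lower bound for a centralized audit. We may assume that its expected cost at $x^0$ is $n=O(\varepsilon^{-2})$. We use the change-of-measure method of Wald (1947), truncated to handle sampling without replacement.

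*A nearby wrong state.* Let $\eta\to0$ so slowly that $\varepsilon/\eta\to0$ and that counties with $N_c<\eta^{-3}\varepsilon^{-2}$ contain $o(N)$ precincts. Condition (iii) permits this. Call the other counties *large*.

In a large county, let $K_v$ be the number of precincts with error $v$ at $x^0$. Call $v$ *common* if $K_v\ge\eta N_c$. Let $\beta_c$ be the mean error among precincts with common values, and define
$$\tau_c^2=N_c^{-1}\sum_{v\text{ common}}K_v(v-\beta_c)^2 .$$
Then $\sigma_c^2-O(\eta)\le\tau_c^2\le\sigma_c^2$, uniformly in $c$.

We alter only the large counties with $\tau_c\ge\eta$. The sum $S'$ of $N_c\tau_c$ over these counties is $S-o(N)$. By (ii), $\varepsilon'=D/S'\sim\varepsilon$.

In each such county, change the count of each common value $v$ by $\varepsilon'K_v(v-\beta_c)/\tau_c$. These changes sum to zero and increase $E_c$ by $\varepsilon'N_c\tau_c$. Round them down to integers, except that the largest common value absorbs the remainder. Rounding can only increase $E_c$. The resulting changes $d_v$ satisfy
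$$\sum_vd_v=0,\qquad d_v=\varepsilon'K_v(v-\beta_c)/\tau_c+O(1).$$
Since $N_cK_v\ge\eta^{-5}\varepsilon^{-4}$, the rounding is negligible. Uniformly over altered counties,
$$\max_{v\text{ common}}\frac{|d_v|}{K_v}\to0,\qquad\sum_{v\text{ common}}\frac{d_v^2}{N_cK_v}=(1+o(1))\varepsilon^2.\tag{8}$$
The new counts are eventually positive, so they define a state $x'$. The total error has increased by at least $\varepsilon'S'=D$, so $x'$ is wrong.

*Information per draw.* Stop observing the audit after $r=\lfloor\eta^{-1}\varepsilon^{-2}\rfloor$ draws. In an altered county, $r\le\eta K_v$ for every common $v$. At any time up to $r$, the number $H_v$ of uncounted precincts with common value $v$ under $x^0$ is thus at least $(1-\eta)K_v$. Likewise, the total number $H$ of uncounted precincts in the county is at least $(1-\eta)N_c$.

The Kullback–Leibler divergence of the next draw from this county, under $x^0$ relative to $x'$, is
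$$-\sum_{v\text{ common}}\frac{H_v}H\log\Big(1+\frac{d_v}{H_v}\Big)=(1+o(1))\frac{\varepsilon^2}2 .$$
Here the linear terms cancel because $\sum_vd_v=0$, and (8) controls the rest uniformly. Draws from unaltered counties contribute zero. By the chain rule, the divergence between the two distributions of the truncated record is at most $(1+o(1))n\varepsilon^2/2$.

Let $q$ be the chance under $x^0$ that the audit confirms within $r$ draws. By Markov's inequality, $q\ge1-n/r\to1$. Under $x'$, the same event has probability at most $\alpha$. The data-processing inequality gives
$$(1+o(1))\frac{n\varepsilon^2}2\ge q\log\frac1\alpha+q\log q+(1-q)\log(1-q)=h-o(1).$$
Hence $n\ge(2-o(1))hS^2/D^2$. ∎

## REFERENCES

Aaronson, S. (2008). Quantum certificate complexity. *J. Comput. System Sci.* **74** 313–322.

Aslam, J. A., Popa, R. A. and Rivest, R. L. (2008). On auditing elections when precincts have different sizes. In *Proc. USENIX/ACCURATE Electronic Voting Technology Workshop*.

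Carr, R. D., Fleischer, L. K., Leung, V. J. and Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA* 106–115.

Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Math. J.* **14** 305–313.

Fellouris, G. and Moustakides, G. V. (2011). Decentralized sequential hypothesis testing using asynchronous communication. *IEEE Trans. Inform. Theory* **57** 534–548.

Higgins, M. J., Rivest, R. L. and Stark, P. B. (2011). Sharper $p$-values for stratified election audits. *Statistics, Politics, and Policy* **2**.

Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proc. APPROX–RANDOM* 562–573.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

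Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38** 441–452.

Lindeman, M., McBurnett, N., Ottoboni, K. and Stark, P. B. (2018). Next steps for the Colorado risk-limiting audit (CORLA) program. arXiv:1803.00698.

Lindeman, M., Stark, P. B. and Yates, V. S. (2012). BRAVO: Ballot-polling risk-limiting audits to verify outcomes. In *Proc. EVT/WOTE*.

Meir, U., Minzer, D. and Oshman, R. (2019). Can distributed uniformity testing be local? In *Proc. PODC*.

Ottoboni, K., Stark, P. B., Lindeman, M. and McBurnett, N. (2018). Risk-limiting audits by stratified union-intersection tests of elections (SUITE). arXiv:1809.04235.

Spertus, J. V., Sridhar, M. and Stark, P. B. (2024). Sequential stratified inference for the mean. arXiv:2409.06680.

Spertus, J. V. and Stark, P. B. (2022). Sweeter than SUITE: Supermartingale stratified union-intersection tests of elections. In *Proc. E-Vote-ID*.

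Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.

Stark, P. B. (2008). Conservative statistical post-election audits. *Ann. Appl. Stat.* **2** 550–581. arXiv:0807.4005.

*The price of local stopping in distributed mean estimation* (2026). arXiv:2612.08471.

Wald, A. (1947). *Sequential Analysis*. Wiley, New York.
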